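# Tight Bounds for Coded Database Layout on Large Disk Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Striping a table over many disks makes it fast to read, but tables that are read together then share disks and pay for seeks. In the cost model of the database layout problem, this conflict can slow a workload down by a factor $\Theta(\gamma)$, where $\gamma$ is the ratio of seek cost to transfer cost. We determine how much of this loss can be recovered with a fraction $\delta\le 1/2$ of extra space. Consider $n$ files of equal size, co-accessed in all pairs, with sufficiently many files and identical disks. The best slowdown is $\Theta(\gamma)$ under replication, $\Theta(\min\{\gamma,1/\delta\})$ when each file is encoded separately, and $\Theta(\min\{\gamma,\delta^{-2/3}\})$ when arbitrary codes are allowed. The lower bounds hold on any number of disks, and the last covers nonlinear and nonsystematic codes. Slowdown $O(\delta^{-2/3})$ is attained by a workload-independent layout in which no two-object query incurs any seek cost. This layout needs a number of disks that is quasi-polynomial in $1/\delta$ and logarithmic in $n$. It allows unequal files, provided that none holds more than a fraction $c\delta^3$ of the data. With more disks, it extends to queries on any fixed number of files.

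## 1 Introduction

The speed of a large join depends on where its inputs are stored. A table that is spread over many disks can be read from all of them at once. Two tables that are spread over the same disks and read together force every disk head to move back and forth between them. The *database layout problem*, formulated by Agrawal, Chaudhuri, Das and Narasayya [2], asks for the best compromise.

Aggarwal, Feder, Motwani, Panigrahy and Zhu [1] analyzed this problem. They showed that transfer time alone favors full striping, while seek time alone favors keeping each file on one disk. They also showed that ignoring seeks gives a $(1+\gamma/2)$-approximation, and that beating $\Omega(\gamma)$ is NP-hard. Their layouts store every block exactly once. We ask whether the conflict between parallelism and seeks survives when a little more space is available, and what it costs to remove it.

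An example based on the simplest batch code [5] shows that extra space can help. Take four disks and files of equal size. Arrange the files in triples, put the members of each triple on the first three disks, and put their sum on the fourth. If a query needs two files from the same disk, read one directly and rebuild the other from the remaining three disks. Every query now takes twice the ideal time, however expensive seeks are. With larger groups, a fraction $\delta$ of extra space gives slowdown $O(1/\delta)$. One might expect this to be optimal, since a file that occupies a fraction $x$ of the disks typically shares a fraction $x$ of them with its partner. We show that it is not.

We keep the cost model of [1, 2], and only allow the stored data to be encoded. The disks hold *extents*, which are runs of blocks that are read sequentially and in full. The contents of an extent may be any function of the database. Each query has a *plan*: a set of extents, chosen independently of the contents of the database, from which its files can be computed. On each disk, the longest extent of the plan is the *main* extent, with ties broken in a fixed way. The others are *stray*. A block takes unit time to transfer, and a stray block costs an additional $\gamma$. Suppose that files $i$ and $i'$ are stored uncoded, with $r_{ij}$ and $r_{i'j}$ blocks on disk $j$. That disk then spends time $r_{ij}+r_{i'j}+\gamma\min\{r_{ij},r_{i'j}\}$, as in [1].

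**Definition 1. [Coded Database Layout Problem]**

INPUT: *Files $1,\dots,n$ of sizes $r_i$ and total size $N$; $m$ identical disks with seek rate $\gamma\ge1$; a redundancy bound $0<\delta\le1/2$; and a workload of queries $q$, each a set of files, with frequencies $\phi(q)$.*

OBJECTIVE: *Choose extents of total length at most $(1+\delta)N$, their disks, and a plan for each query, so as to minimize $\sum_q\phi(q)P(q)$. Here $P(q)$ is the maximum, over all disks, of the length read plus $\gamma$ times the stray length.*

The *slowdown* of a layout is its cost divided by $\sum_q\phi(q)\sum_{i\in q}r_i/m$, the cost of perfectly parallel reading without seeks. A plan is *seek-free* if it reads at most one extent from each disk. Queries have two files unless stated otherwise. As in [1], we ignore the rounding of lengths to whole blocks. Our constructions regard a block as an element of a finite field with at least $m$ elements. Our lower bounds hold for any block alphabet.

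Our main result is that the optimal slowdown is $\Theta(\min\{\gamma,\delta^{-2/3}\})$ for equal files co-accessed in all pairs, given enough files and disks. For the upper bound, we give a single layout in which every query is seek-free and takes $O(\delta^{-2/3})$ times its ideal time. It requires $m\ge(1/\delta)^{O(\log\log(4/\delta))}\log n$, and that no file exceed $c\delta^3N$ for a constant $c>0$. For the lower bound, we show that every code, on any number of disks, has slowdown $\Omega(\min\{\gamma,\delta^{-2/3},n^{2/3}\})$ on the all-pairs workload. We also find the optimal slowdown for replication and for codes that treat each file separately. Both are asymptotically worse once $\gamma$ is large and $\delta$ is small. The constants in our construction are very large, so it establishes what is possible and is not a practical design.

Section 2 reduces the construction of a layout to that of a finite pattern, and treats single-file codes. Sections 3 and 4 give patterns for two-object and multi-object queries. Section 5 proves lower bounds for restricted layouts, and Section 6 for arbitrary codes. Section 7 combines the bounds and treats heterogeneous disks. Section 8 discusses related work.

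## 2 A Randomized Algorithm Based on Patterns

We first show that it suffices to serve most of the data of a random query on a small array.

**Definition 2.** *A* pattern *has $M$ disks and $G$ slots. Each slot holds $w$ data extents on $w$ distinct disks, which form its* home. *There may also be parity extents, which are fixed linear combinations of the data extents. All extents have the same length. Copies of the pattern, called* layers, *may be stacked on the same disks. We speak of a $(k,\pi)$-*pattern *if the following two conditions hold.*

1. *Each disk holds at most $(1+\pi)Gw/M$ extents of a layer.*
2. *Take at most $k$ files, each belonging to some layer. Give the files of each layer distinct random slots, independently for different layers. Then there is a seek-free plan, depending on the slots, under which each file fails to recover an expected fraction at most $\pi$ of its data extents.*

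**Lemma 1.** *Suppose that a $(k,\pi)$-pattern exists, with $k\ge2$ and $\pi\le1/8$. Let $0<\eta\le1/2$ and $\lfloor m/M\rfloor\ge3\pi^{-1}\ln(k/\eta)$. Let the files have total size at most $N$, with none larger than $\pi N/G$. Then there is a random layout with at most $(1+O(\pi))N/m$ blocks per disk that has the following property. For a query $q$ with at most $k$ files, put $\lambda(q)=(M/w)\max_{i\in q}r_i/m$. With probability at least $1-\eta$, the query is seek-free and takes time $O(\lambda(q))$. It always takes time $O(k\gamma\lambda(q))$.*

*Proof.* Let $r_{\max}$ be the largest size, and divide the files into size classes $(2^{-x-1}r_{\max},2^{-x}r_{\max}]$. Sort each class by decreasing size and cut it into layers of $G$ files, completing the last layer with empty files. Pad each file to the largest size $\hat r$ in its layer. This at most doubles a real file. For every layer except the first of its class, $G\hat r$ is at most the true size of the preceding layer. Hence the sum of $G\hat r$ over all layers is at most $N+2Gr_{\max}\le(1+2\pi)N$.

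Form $u=\lfloor m/M\rfloor$ disjoint *units* of $M$ disks. Using a Reed–Solomon code, encode each file into $uw$ extents, any $\lceil(1-2\pi)uw\rceil$ of which determine it. Each extent has length at most $\hat r/((1-2\pi)uw)$. Independently in every unit and layer, give the files distinct random slots. Store $w$ extents of each file in its slot, and add the parity extents. Since $m/(uM)\le1+\pi$, the load of a disk is at most
$$\frac{1+\pi}{1-2\pi}\cdot\frac{(1+2\pi)N}{uM}=(1+O(\pi))\frac Nm .$$

Serve a query by using the plan of the pattern in every unit. The fractions that a file loses in the different units are independent, lie in $[0,1]$, and have mean at most $\pi$. By the Chernoff bound, their average exceeds $2\pi$ with probability at most $e^{-\pi u/3}\le\eta/k$. So with probability at least $1-\eta$, all files of the query are recovered by reading at most one extent, of length $O(\lambda(q))$, from each disk. Otherwise we read all their data extents directly, and these number at most $k$ per disk. □

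Taking $\eta=1/(2+\gamma)$ makes the expected time of a two-object query $O(\lambda(q))$. This already handles *single-file codes*, in which each extent is a function of one file.

**Theorem 1.** *There are constants $c,C>0$ such that, if no file exceeds $c\delta^2N$ and $m\ge C\delta^{-2}\log(2+\gamma)$, every workload has a single-file coded layout with slowdown $O(1/\delta)$.*

*Proof.* Let $\pi$ be a small constant multiple of $\delta$. Take $M=G=\lceil1/\pi\rceil$ and $w=1$, with one slot on each disk and no parity. Two files meet with probability at most $\pi$, so this is a $(2,\pi)$-pattern. Apply Lemma 1 with $\eta=1/(2+\gamma)$. □

## 3 Algorithms for Two-Object Queries

We now build a pattern whose homes cover a fraction of about $p^{-2}$ of the disks, and whose parity groups have size $p^3$. Two homes meet in a fraction of about $p^{-4}$ of the disks. The first file rebuilds its extents there, which occupies a fraction $p^{-1}$. These reads displace the second file from a fraction $p^{-3}$. The second file rebuilds those extents in turn, which occupies a constant fraction. The difficulty is to arrange that this second round displaces nothing.

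Let $p\ge7$ be a prime, and let $V$ be the space of polynomials of degree at most 3 over $\mathbb F_p$. There are $g=\lfloor p/3\rfloor$ *batches*. Batch $A$ has three points $\xi_A,\xi'_A,\zeta_A\in\mathbb F_p$, and all $3g$ points are distinct. Put
$$L_A(v)=(v(\xi_A),v(\xi'_A)),\qquad V_A=\{v\in V: v(\zeta_A)=0\}.$$
A *sheet* is a pair $e=(A,c)$ with $c\in V_A$. There are fewer than $p^4$ sheets.

Let $\Delta$ be the least even integer above $576\ln p$. Choose vectors $z_e\in\{\pm1\}^\Delta$, one for each sheet, with $|\langle z_e,z_f\rangle|\le\Delta/6$ whenever $e\ne f$. Such vectors exist, since a random pair violates the condition with probability at most $2e^{-\Delta/72}$. For $h\in\mathbb Z_{2\Delta}^\Delta$, let $\chi_e(h)=\langle z_e,h\rangle \bmod 2\Delta$. Cut $\mathbb Z_{2\Delta}$ into four *arcs* of $\Delta/2$ consecutive residues. We will use the following fact.

$(*)$ Two residues in the same arc cannot differ by $\Delta+\theta$ with $|\theta|\le\Delta/2$.

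The disks are the pairs $(h,v)\in\mathbb Z_{2\Delta}^\Delta\times V$. Each sheet $e$ has one extent $Y_e(h,v)$ on every disk. A slot is a triple $(e,I,b)$, where $e=(A,c)$ with $c\neq0$, $I$ is an arc, and $b\in\mathbb F_p^2$. It holds the extents of sheet $e$ on its home
$$\{(h,v):\chi_e(h)\in I,\ L_A(v)=b\}.$$
The sheets $(A,0)$ hold parity, defined by the equations
$$\sum_{c\in V_A}Y_{(A,c)}(h+z_{(A,c)},\,v+c)=0\qquad\text{for all }A,h,v .$$
Thus, for $e=(A,c)$, we can *rebuild* $Y_e(h,v)$ by reading the extents
$$Y_f(h-z_e+z_f,\ v+d),\qquad f=(A,c+d),\quad d\in V_A\setminus\{0\}.$$
The move from $h$ to $h-z_e+z_f$ changes $\chi_e$ by $\Delta+\theta$ with $|\theta|\le\Delta/6$. It changes $\chi_{e'}$ by at most $\Delta/3$ for every sheet $e'$ of another batch.

**Lemma 2.** *Let $(e,I,b)$ and $(e',I',b')$ be slots of batches $A$ and $A'$, in the same layer or in different layers. If $(A,b)\ne(A',b')$, then a seek-free plan recovers all data extents of both.*

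*Proof.* Let $S$ and $S'$ be the two homes. If $A=A'$, they are disjoint and we read them directly. Otherwise there is a unique $v_0\in V$ with $L_A(v_0)=b$ and $L_{A'}(v_0)=b'$. Every disk of $S\cap S'$ has second coordinate $v_0$.

For the first slot, read $S\setminus S'$ directly and rebuild the extents on $S\cap S'$. Let $R$ be the set of disks used for this rebuilding. No disk of $R$ is used twice: its second coordinate $v_0+d$ determines $d$, and its first coordinate then determines $h$.

For the second slot, read $S'\setminus R$ directly and rebuild the extents on $S'\cap R$. Let $R'$ be the set of disks used for this rebuilding. A disk of $S'\cap R$ has second coordinate $v_0+d$, where $d$ vanishes at $\zeta_A$, $\xi_{A'}$ and $\xi'_{A'}$. A disk of $R'$ has second coordinate $v_0+d+d'$, where $d'$ vanishes at $\zeta_{A'}$. No nonzero member of $V$ vanishes at all four points, so $d+d'$ determines $d$ and $d'$. The first coordinate then determines the extent being rebuilt. Hence no disk of $R'$ is used twice.

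It remains to show that $S\setminus S'$, $R$, $S'\setminus R$ and $R'$ are pairwise disjoint. This follows from four applications of $(*)$.

1. On $R$, the value of $\chi_e$ differs from a point of $I$ by $\Delta$, up to an error of $\Delta/6$. So $R\cap S=\emptyset$.
2. On $R'$, the same holds up to an error of $\Delta/6+\Delta/3$. So $R'\cap S=\emptyset$.
3. On $R'$, the value of $\chi_{e'}$ differs from a point of $I'$ by $\Delta$, up to an error of $\Delta/6$. So $R'\cap S'=\emptyset$.
4. On $R$, the value of $\chi_{e'}$ is within $\Delta/3$ of a point of $I'$. Comparing with item 3 gives $R\cap R'=\emptyset$. □

**Theorem 2.** *There are a constant $c>0$ and a function $m_0(\delta)=(1/\delta)^{O(\log\log(4/\delta))}$ with the following property. Suppose that the files have total size at most $N$, and that none exceeds $c\delta^3N$.*

*(a) If $m\ge m_0(\delta)\log n$, there is a layout in which every query $\{i,i'\}$ is seek-free and takes time $O(\delta^{-2/3})(r_i+r_{i'})/m$.*

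*(b) If $m\ge m_0(\delta)\log(2+\gamma)$, every workload has a layout with slowdown $O(\delta^{-2/3})$.*

*Both layouts store at most $(1+\delta)N/m$ blocks per disk, and can be found in randomized polynomial time.*

*Proof.* The pattern above has
$$M=(2\Delta)^\Delta p^4=p^{O(\log\log p)},\qquad M/w=4p^2,\qquad G=4p^2g(p^3-1)=O(p^6).$$
Each disk holds $gp^3$ extents, whereas $Gw/M=g(p^3-1)$. Two random slots agree in $(A,b)$ with probability at most $\pi=1/(gp^2)=\Theta(p^{-3})$. By Lemma 2, we have a $(2,\pi)$-pattern.

Choose a prime $p=\Theta(\delta^{-1/3})$ large enough that the load in Lemma 1 is at most $(1+\delta)N/m$. For (a), take $\eta=1/n^2$. All pairs then succeed together with probability at least $1/2$. For (b), take $\eta=1/(2+\gamma)$ and apply Markov's inequality to the total cost. In both cases we can check the outcome and repeat if necessary. □

In the seek-free plans, the two files are read from disjoint sets of disks, and all decoding is done block by block. A join can therefore advance through its two inputs at any relative pace.

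## 4 Algorithms for Multi-Object Queries

With three files, the second round of rebuilding would displace the third file. We avoid this by using a separate family of parity groups for that round, at the price of more disks.

**Theorem 3.** *For every fixed $k$, Theorem 2(a) holds for all queries $q$ with at most $k$ files, with time $O(\delta^{-2/3})\sum_{i\in q}r_i/m$ and with $m_0(\delta)=2^{O(\delta^{-4/3})}$. The constants depend on $k$.*

*Proof.* Take $g=\lfloor p/2\rfloor$ batches, each with two points $\xi_A,\xi'_A$, all distinct, and define $L_A$ as before. Sheets are now pairs $(A,c)$ with $c\in\mathbb F_p^3$. Let $J=2(k^2+3k^3)$. A disk is a triple $(h,v,y)$. Here $h$ has a coordinate $h_e\in\mathbb Z_J$ for each sheet, $v$ has a coordinate $v_A\in\mathbb F_p^2$ for each batch, and $y\in\mathbb F_p$. A slot is a triple $(e,\kappa,b)$ with $e=(A,c)$ and $c\ne0$. Its home is $\{h_e=\kappa,\ v_A=b\}$.

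For batch $A$, let $d\in\mathbb F_p^3$ act on $(v,y)$ in two ways.

- The *wide* action regards $d$ as a polynomial of degree at most 2, and adds $L_{A'}((X-y)d(X))$ to $v_{A'}$ for every batch $A'$.
- The *narrow* action adds $d$ to $(v_A,y)$.

For each batch $A$, each action, and each *shift* $x\in\mathbb Z_J\setminus\{0\}$, store a separate parity sheet $(A,0)$ satisfying
$$\sum_c Y_{(A,c)}\big(h-x\mathbf 1_{(A,c)},\ c\cdot(v,y)\big)=0 ,$$
where $\mathbf 1_e$ is a unit vector. The extent of $e=(A,c)$ on $(h,v,y)$ can then be rebuilt from the disks $(h+x\mathbf 1_e-x\mathbf 1_{(A,c+d)},\ d\cdot(v,y))$ with $d\ne0$.

Consider at most $k$ files, in slots $(e_i,\kappa_i,b_i)$ with batches $A_i$ and homes $S_i$. Suppose first that the batches are distinct. We divide the rebuilding into at most $J/2$ *jobs*, and give each job two private residues modulo $J$. A rebuild with shift $x$ increases $\sum_ih_{e_i}$ by $x$. For each extent, choose $x\ne0$ so that the new sum is one of the residues of its job. Different jobs then use different disks.

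For $i<i'$, the wide job $(i,i')$ rebuilds the extents of $i$ on $S_i\cap S_{i'}$ using the wide action. Let $f_v$ be the polynomial of degree at most 3 with $L_{A_i}(f_v)=v_{A_i}-b_i$ and $L_{A_{i'}}(f_v)=v_{A_{i'}}-b_{i'}$. On a disk used by this job, $f_v=(X-y)d\ne0$. Thus the disk determines $d$. It also determines $x=h_{e_i}-\kappa_i$, and hence the extent being rebuilt. So the job uses no disk twice.

For $\nu\le3$, the narrow job $(i,i',l,\nu)$ uses the narrow action to rebuild certain extents of $l$. These are the extents on disks that are used by job $(i,i')$, lie in $S_l$ and in no other home, and have $y$ equal to the $\nu$-th root of $f_v$ in a fixed order. On a disk used by this job, $v_{A_l}-b_l$ gives the first two coordinates of $d$. These give the original $v$, then the original $y$ as the $\nu$-th root of $f_v$, and so all of $d$. Again the job uses no disk twice. Its disks also avoid every home. They have $h_{e_l}\ne\kappa_l$, and the coordinates defining the other homes are unchanged.

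Every disk that lies in a home and is not used by a wide job is read directly, for the last file whose home contains it. An extent is now lost only if its disk lies in two homes and is used by a wide job. Lying in a given second home fixes two coordinates of $v$. Being used by a given wide job leaves at most three values of $y$. So each file loses a fraction at most $3k^3/p^3$.

Two of the batches coincide with probability at most $k^2/g$. In that case we read only the disks that lie in exactly one home. A file then loses a fraction at most $k/p^2$, unless another file has the same batch and the same $b$. That exception has probability at most $k/(gp^2)$.

The expected loss is therefore $O(p^{-3})$. Each disk holds $g(p^3-1)$ data extents and $2g(J-1)$ parity extents. We have a $(k,\pi)$-pattern with $\pi=\Theta(p^{-3})$, $M/w=Jp^2$, $G=O(p^6)$ and $M=2^{O(p^4)}$. Apply Lemma 1 with $p=\Theta(\delta^{-1/3})$ and $\eta=1/(2n^k)$. □

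## 5 Lower Bounds for Restricted Layouts

In this section and the next, all $n\ge2$ files have size $r$, so $N=nr$. The workload contains every pair of distinct files with the same frequency. The number of disks is arbitrary.

Fix a layout with mean query time $t$ and slowdown $\sigma=mt/(2r)\ge1$. Let $E$ be its set of extents, $E_j$ those on disk $j$, and $Q_{ii'}$ the plan of query $\{i,i'\}$. We write $|a|$ for the length of an extent and $|U|$ for the total length of a set of extents. Put
$$\tau=32t,\qquad s=m\tau/r=64\sigma,\qquad\text{so that}\quad N/m=n\tau/s .$$
A file is *cheap* if the mean time of its $n-1$ queries is at most $\tau$. At least $31n/32$ files are cheap. The queries of a cheap file have mean stray length at most $\tau/\gamma$ on each disk.

**Definition 3.** *A* weighting *consists of numbers $b_i(a)\ge0$ that vanish unless $i$ is cheap and satisfy $\sum_ib_i(a)\le|a|$ for every extent $a$. Write $b_i(U)=\sum_{a\in U}b_i(a)$, $b_{ij}=b_i(E_j)$ and $B=\sum_{i,j}b_{ij}$. The weighting is* $\ell$-bounded *if every $b_{ij}$, and the length of every extent of positive weight, is at most $\ell$. The* yield *to file $i$ on disk $j$ is*
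$$y_{ij}=\sum_{i'\ne i}b_{i'}(E_j\setminus Q_{ii'}).$$

A weighting acts as an imaginary uncoded layout. The next lemma says that when two files meet in it, one of them must either seek or leave its data unread. It is a relative of the collision estimate in Lemma 2 of [1].

**Lemma 3.** *Every $\ell$-bounded weighting satisfies*
$$\sum_{i,j}b_{ij}y_{ij}\ \ge\ B\Big(\frac B{2m}-\ell-\frac{n\tau}\gamma\Big).$$

*Proof.* Fix $j$ and let $B_j=\sum_ib_{ij}$. For $i\ne i'$, let $x_{ii'}$ be the weight of $i$ on the main extent of $Q_{ii'}$ on disk $j$, or zero if that disk is idle. Since $(b_{ij}-x_{ii'})(b_{i'j}-x_{i'i})\ge0$, we have
$$b_{ij}b_{i'j}\le b_{ij}(b_{i'j}-x_{i'i})+b_{i'j}(b_{ij}-x_{ii'})+x_{ii'}x_{i'i}.$$
Sum over ordered pairs $i\ne i'$. The left side gives at least $B_j^2-\ell B_j$. The last term gives at most $\sum_{a\in E_j}(\sum_ib_i(a))^2\le\ell B_j$. The weight $b_{i'j}-x_{i'i}$ lies on extents that are unread or stray. So for cheap $i$, its sum over $i'$ is at most $y_{ij}+n\tau/\gamma$. Hence
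$$\sum_ib_{ij}y_{ij}\ge B_j^2/2-\ell B_j-B_jn\tau/\gamma .$$
Now sum over $j$ and use $\sum_jB_j^2\ge B^2/m$. □

A layout uses *replication* if every stored block is a copy of a fixed block of the database.

**Theorem 4.** *On the all-pairs workload with equal files, replication has slowdown $\Omega(\min\{\gamma,n\})$, and single-file codes have slowdown $\Omega(\min\{\gamma,1/\delta,n\})$.*

*Proof.* Under replication, at least $N/2$ blocks are stored only once. For cheap $i$, let $b_i(a)$ count such blocks of file $i$ in extent $a$. Then $B\ge N/4$. Every query of $i$ reads all of these extents, so all yields vanish. One of these queries takes time at most $\tau$, so the weighting is $\tau$-bounded. Lemma 3 gives $1/(8s)\le1/n+1/\gamma$.

For a single-file code, choose for each cheap $i$ a query of $i$ with time at most $\tau$. Put $b_i(a)=|a|$ on the extents of file $i$ that this query reads. The weighting is $\tau$-bounded. Every query of $i$ reads extents of $i$ of total length at least $r$, so $B\ge N/2$. For the same reason, the length of $i$ that a query leaves unread is at most the stored length of $i$ minus $r$. Hence $\sum_jy_{ij}\le\delta N$ for every $i$, and the left side in Lemma 3 is at most $n\tau\delta N$. This gives $1/(4s)\le2\delta+1/n+1/\gamma$. □

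## 6 Lower Bounds for Arbitrary Codes

For a general code, an extent need not belong to any file, and we must first find a suitable weighting. We then account for the redundancy twice. Over the whole array, low redundancy forces the queries of a file to read nearly the same useful extents. On the disks holding those extents, the partners of the file can read very little, and this forces high redundancy.

Let the files $X_1,\dots,X_n$ be independent and uniformly random. We measure entropy in blocks and identify extents with their contents. Then $H(a)\le|a|$ and $H(E)=N$. The first lemma is the chain-rule argument behind Shearer's inequality [3].

**Lemma 4.** *For every $Z\subseteq E$ there is a function $\omega\ge0$ on $E\setminus Z$, with sum at most $\delta N$, such that whenever $D\subseteq U\subseteq E$ and $D\cap Z=\emptyset$,*
$$|D|-H(D\mid U\setminus D,\,Z)\le\omega(U\setminus Z).$$

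*Proof.* Order $E\setminus Z$, and let $\omega(a)=|a|-H(a\mid Z,\text{all earlier extents})$. The sum is $|E|-|Z|-N+H(Z)\le\delta N$. Dropping conditions only increases entropy, so $|U\setminus Z|-H(U\mid Z)\le\omega(U\setminus Z)$. Finally, $H(U\mid Z)\le|U\setminus(D\cup Z)|+H(D\mid U\setminus D,Z)$. □

Put $\epsilon=s^{-1/2}\le1/8$. For the rest of the section we assume
$$\gamma\ge600s,\qquad n\ge10s^{3/2},\qquad\delta<\epsilon^3/2048,\tag{1}$$
and derive a contradiction.

Let $\mu_i(a)$ be the fraction of the queries of $i$ that read $a$. Let $Z_0$ consist of the extents with $\sum_i\mu_i(a)>s$ or $|a|>\tau$. Since $\sum_{i,a}\mu_i(a)|a|\le nmt=sN/32$, the first kind have total length at most $N/32$. Extents of length at most $\tau$ determine all cheap files, so the second kind have total length at most $(\delta+1/32)N$. Thus $|Z_0|\le N/10$.

**Definition 4.** *The* core *of a cheap file $i$ is $C_i=\{a\notin Z_0:\mu_i(a)\ge1-\epsilon\}$. An extent of $C_i$ is an* anchor *of $i$ if it is main in a fraction at least $1-2\epsilon$ of the queries of $i$.*

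A file has at most one anchor on each disk. The next two lemmas show that the anchors, together with a small set of other extents, determine most of the database.

**Lemma 5.** $\sum_{i\text{ cheap}}H(X_i\mid C_i,Z_0)\le N/100$.

*Proof.* Take $\omega$ from Lemma 4 for $Z_0$. Fix a cheap $i$, and let $Q$ and $Q'$ be the plans of two independent random queries of $i$. Order the set $F=Q\setminus(C_i\cup Z_0)$, and for $a\in F$ put
$$\psi(a)=|a|-H(a\mid X_i,C_i,Z_0,\text{earlier extents of }F)\ge0 .$$
Since $Q$ determines $X_i$, we have $\psi(F)\ge I(X_i;F\mid C_i,Z_0)=H(X_i\mid C_i,Z_0)$.

Let $D=F\setminus Q'$ and $U=Q\cup Q'\cup C_i$. The set $U\setminus D$ contains $C_i$ and $F\setminus D$. It also contains $Q'$, so it determines $X_i$. The chain rule and Lemma 4 therefore give
$$\psi(D)\le|D|-H(D\mid U\setminus D,Z_0)\le\omega(U\setminus Z_0).$$
Given $Q$, each extent of $F$ lies in $D$ with probability at least $\epsilon$. Each extent $a$ lies in $U$ with probability at most $2\mu_i(a)$. Taking expectations and summing over $i$,
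$$\epsilon\sum_{i\text{ cheap}}H(X_i\mid C_i,Z_0)\le2\sum_{a\notin Z_0}\omega(a)\sum_i\mu_i(a)\le2s\delta N .$$
By (1), $2s\delta/\epsilon<1/100$. □

**Lemma 6.** *Let $W$ be the set of extents that lie in the core of some file without being an anchor of that file. Then $|W|\le N/100$.*

*Proof.* For each $a\in W$, choose one such file $i$ and put $b_i(a)=|a|$, so that $B=|W|$. The extent $a$ is stray in a fraction at least $\epsilon$ of the queries of $i$. Hence $\epsilon b_{ij}\le\tau/\gamma$, and the weighting is $\ell$-bounded for $\ell=\tau/(\gamma\epsilon)\le n\tau/\gamma$. Also, $a$ is unread in at most $\epsilon n$ queries of $i$, so $\sum_{i,j}y_{ij}\le\epsilon nB$. The left side in Lemma 3 is thus at most $Bn\tau/\gamma$. It follows that $B\le6mn\tau/\gamma=6sN/\gamma\le N/100$. □

Put $Z=Z_0\cup W$. Let $K_i=C_i\setminus W$ for cheap $i$, and $K_i=\emptyset$ otherwise. Every extent of $K_i$ is an anchor of $i$. We say that $i$ *owns* disk $j$ if $K_i$ has an extent on it.

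**Lemma 7.** *Each disk has at most $5\epsilon n$ owners.*

*Proof.* An extent outside $Z_0$ lies in at most $s/(1-\epsilon)\le2s$ cores. So if a disk has $o$ owners, at least $o(o-2s)/2$ pairs of them have different anchors on it. In the query of such a pair, one of the two anchors is not main. This happens at most $2\epsilon n$ times for each owner. Hence $o\le2s+4\epsilon n\le5\epsilon n$. □

To obtain a weighting on the anchors, we use the following form of a theorem of Edmonds [4] (see also [12, Chapter 44]). Let $\rho_i$ be nondecreasing submodular functions on the subsets of $E$, with $\rho_i(\emptyset)=0$. Consider nonnegative vectors $b_i$ with $b_i(D)\le\rho_i(D)$ for all $D$, and $\sum_ib_i(a)\le|a|$ for all $a$. Then the maximum of $\sum_ib_i(E)$ equals
$$\min_{D\subseteq E}\Big(\sum_i\rho_i(D)+|E\setminus D|\Big).$$

**Lemma 8.** *There is a $\tau$-bounded weighting with $B\ge N/2$ in which each $b_i$ is supported on $K_i$ and*
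$$b_i(D)\le|D|-H(D\mid X_i,K_i\setminus D,Z)\qquad\text{for all }D\subseteq K_i .$$

*Proof.* For cheap $i$, let $\rho_i(D)$ be the right side above, evaluated at $D\cap K_i$. Equivalently,
$$\rho_i(D)=|D\cap K_i|-H(K_i\mid X_i,Z)+H(K_i\setminus D\mid X_i,Z).$$
This function vanishes at $\emptyset$. It is submodular because entropy is, and nondecreasing because $H(a)\le|a|$. Moreover,
$$\rho_i(D)\ge I(X_i;D\cap K_i\mid K_i\setminus D,Z)\ge H(X_i\mid E\setminus D,Z)-H(X_i\mid K_i,Z).$$
Sum over the cheap files, whose joint entropy is at least $31N/32$. Since $K_i\cup Z\supseteq C_i\cup Z_0$, Lemmas 5 and 6 give
$$\sum_i\rho_i(D)+|E\setminus D|\ge\tfrac{31}{32}N-|Z|-\tfrac1{100}N\ge N/2 .$$
Edmonds' theorem now supplies the weighting. It is supported on $K_i$ because $\rho_i(\{a\})=0$ for $a\notin K_i$. It is $\tau$-bounded because $K_i$ has at most one extent per disk, of length at most $\tau$. □

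**Theorem 5.** *On the all-pairs workload with equal files, every coded layout has slowdown $\Omega(\min\{\gamma,\delta^{-2/3},n^{2/3}\})$.*

*Proof.* Since $s=64\sigma$, it suffices to contradict (1). Take the weighting of Lemma 8. Fix a cheap file $i$, and for $i'\ne i$ put $U_{i'}=Q_{ii'}\cup K_{i'}$.

Let $j$ be a disk owned by $i$. We bound the sum over $i'$ of the lengths of $(U_{i'}\cap E_j)\setminus(Z\cup K_i)$.

- Stray extents contribute at most $n\tau/\gamma\le\epsilon n\tau$.
- Main extents contribute at most $2\epsilon n\tau$. Indeed, the anchor of $i$ is main in all but $2\epsilon n$ queries, and extents outside $Z$ have length at most $\tau$.
- The sets $K_{i'}$ contribute at most $5\epsilon n\tau$, by Lemma 7.

The sum is therefore at most $8\epsilon n\tau$. Call an extent of $E_j\setminus Z$ *crowded* if it lies in $K_i$, or in more than $128/\epsilon$ of the sets $U_{i'}$. The crowded extents on disk $j$ have total length at most
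$$\Lambda=\tau+\epsilon^2n\tau/16 .$$

Let $T$ be the set of disks $j$ owned by $i$ with $y_{ij}>\Lambda$. Let $Z'$ consist of $Z$, the crowded extents, and all extents on disks outside $T$. Put $D_{i'}=K_{i'}\setminus(Q_{ii'}\cup Z')$. The total weight on an extent is at most its length, so
$$\sum_{i'\ne i}b_{i'}(D_{i'})\ge\sum_{j\in T}(y_{ij}-\Lambda).$$

Now take $\omega$ from Lemma 4 for $Z'$. The set $U_{i'}\setminus D_{i'}$ contains $K_{i'}\setminus D_{i'}$. It also contains $Q_{ii'}$, so it determines $X_{i'}$. By Lemmas 8 and 4,
$$b_{i'}(D_{i'})\le|D_{i'}|-H(D_{i'}\mid U_{i'}\setminus D_{i'},Z')\le\omega(U_{i'}\setminus Z').$$
No extent outside $Z'$ lies in more than $128/\epsilon$ of the sets $U_{i'}$. Hence $\sum_{j\in T}(y_{ij}-\Lambda)\le128\delta N/\epsilon$. We have $0\le b_{ij}\le\tau$, and $b_{ij}=0$ unless $i$ owns $j$. Therefore
$$\sum_jb_{ij}(y_{ij}-\Lambda)\le128\,\tau\delta N/\epsilon .$$

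Sum this over the cheap files $i$ and apply Lemma 3:
$$B\Big(\frac B{2m}-\tau-\frac{n\tau}\gamma-\Lambda\Big)\le128\,n\tau\delta N/\epsilon .$$
Here $B\ge N/2$ and $N/m=\epsilon^2n\tau$. By (1), the expression in parentheses is at least
$$\epsilon^2n\tau\Big(\frac14-\frac1{16}-\frac{2s}n-\frac s\gamma\Big)\ge\frac{\epsilon^2n\tau}8 .$$
Thus $\delta\ge\epsilon^3/2048$, contradicting (1). □

## 7 Combining the Upper and Lower Bounds

**Theorem 6.** *There is a constant $C$ with the following property. Let there be $n\ge\max\{\gamma,C\delta^{-3}\}$ files of equal size and $m\ge C\,m_0(\delta)\log(2+\gamma)$ disks, where $m_0$ is the function of Theorem 2. Then the optimal slowdown of the all-pairs workload is*

1. *$\Theta(\gamma)$ for replication;*
2. *$\Theta(\min\{\gamma,1/\delta\})$ for single-file codes;*
3. *$\Theta(\min\{\gamma,\delta^{-2/3}\})$ for arbitrary codes.*

*The upper bounds hold for every workload of two-object queries on these files.*

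*Proof.* Full striping belongs to all three classes and has slowdown $1+\gamma/2$. The other upper bounds are Theorems 1 and 2(b). Theorem 1 applies because we may take $m_0(\delta)\ge\delta^{-2}$. The lower bounds are Theorems 4 and 5. □

Finally, we return to the heterogeneous setting of [1]. There, disk $j$ has transfer time $\alpha_j$ per block, seek rate $\beta_j$ and capacity $L_j$. With a little extra capacity, we obtain a guarantee that does not involve the seek rates.

**Corollary 1.** *Consider a feasible instance of the problem of [1] whose disks form classes of identical disks. Suppose that each class has at least $m_0(\delta)\log n$ disks, and that no file exceeds $c\delta^3$ times the total capacity of any class, with $m_0$ and $c$ as in Theorem 2. Then we can find, in randomized polynomial time, a seek-free coded layout for the capacities $(1+\delta)L_j$. Its cost is $O(\delta^{-2/3})$ times the optimal cost of an uncoded layout for the capacities $L_j$.*

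*Proof.* Solve the linear program of [1, Section 3], which minimizes transfer time alone. Its value is a lower bound on the uncoded optimum. By symmetry and convexity, we may average the solution over the disks of each class. Apply Theorem 2(a) in each class to the parts of the files placed there, with $N$ equal to the capacity of the class. In each class, the time of a query is $O(\delta^{-2/3})$ times its transfer time in the averaged solution. □

## 8 Related Work

The cost model is due to Agrawal et al. [2]. The closest theoretical work is that of Aggarwal et al. [1], whose hardness result concerns uncoded layouts and so does not conflict with Corollary 1. Ozmen et al. [10] treat interference between co-accessed objects by nonlinear programming.

Using codes to serve simultaneous requests is an established idea. Ishai, Kushilevitz, Ostrovsky and Sahai [5] introduced batch codes, and our seek-free layouts can be viewed as batch codes in which a request is a whole file spanning many buckets. Sanders, Egner and Korst [11] combined random placement with parity groups to balance parallel disks. The example in the introduction and the random placement in Lemma 1 follow these two papers, and we regard the $O(1/\delta)$ bound as implicit in them. Indexing storage by vectors, so that each member of a parity group moves in its own direction, is reminiscent of zigzag codes [13].

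Later bounds for batch codes include those of Li and Wootters [8] for linear codes with one symbol per bucket, and those of Nassar and Yaakobi [9] and of Kong, Wang and Zhang [7] for array codes. They concern multisets of requests for individual symbols or their linear combinations. Theorem 5 concerns distinct large files, allows seeks at a price, and bounds the average cost. Joshi, Liu and Soljanin [6] study the trade-off between storage and delay in a queueing model. To our knowledge, neither a slowdown of $o(1/\delta)$ independent of $\gamma$ nor a lower bound for arbitrary codes was previously known for the layout problem.

We have not considered the cost of updates. We also do not know whether slowdown $O(\delta^{-2/3})$ is possible with a number of disks that is polynomial in $1/\delta$ and $\log n$.

## Appendix: Pseudo-Code for Two-Object Queries

**Algorithm 1** PLAN$(i,i')$

```
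for each unit do
    Let (e, I, b) and (e', I', b') be the slots of i and i'.
    Let A, A' be their batches and S, S' their homes.
    if (A, b) ≠ (A', b') then
        Read the extents of i on S \ S'.
        Rebuild the extents of i on S ∩ S'; let R be the disks used.
        Read the extents of i' on S' \ R.
        Rebuild the extents of i' on S' ∩ R.   {No disk is used twice.}
    end if
end for
if more than a fraction 2π of the units were skipped then
    Discard this plan and read all data extents of i and i' directly.
end if
Decode both files with the Reed–Solomon code.
```
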